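# Separable Losses All at Once: Being Multi-class Yet Dimension-free

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable loss depends only on the probability reported for the true class. The log, focal, and generalized cross-entropy losses are examples. With an unrestricted model, link functions convert their minimizers into one another. With a misspecified model they do not, and each loss prefers its own predictor. In this paper, we show that one class probability estimator can nevertheless serve them all. Given $N$ candidate predictors and $n$ examples, it competes with the best candidate under every convex separable loss whose gradient weight has bounded variation. The excess risk is $\widetilde O(\sqrt{\log N/n})$ plus a term of order $1/n$, and the bound does not depend on the number of classes. For general Lipschitz losses, such a guarantee is known to require a sample size exponential in the number of classes. Our proof rests on a stability property of the link function. We also show that the leading term is optimal up to logarithmic factors, that convexity cannot be dropped, and that online forecasting incurs a doubly logarithmic, unavoidable dependence on the number of classes.

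## 1 INTRODUCTION

A loss function is usually chosen before training, although the criterion by which a predictor is judged may be decided only later. Class probability estimation promises to remove this tension, since the true conditional probability determines the optimal report under every loss. Strictly proper losses elicit this probability directly (Gneiting and Raftery, 2007), and proper composite losses elicit it through a link function (Williamson et al., 2016).

Many losses used in practice are *separable*: they apply a decreasing function to the probability reported for the true class. They include the focal loss (Lin et al., 2017), the mean absolute error (MAE) loss (Ghosh et al., 2017), the generalized cross-entropy (GCE) loss (Zhang and Sabuncu, 2018), the Taylor cross-entropy loss (Feng et al., 2020), and the inverse focal loss (Wang et al., 2021). Extending Charoenphakdee et al. (2021), Bao and Charoenphakdee (2025) showed that every *calm* separable loss is strictly proper composite. Training with one calm loss therefore solves the problem for all the others, provided that the model contains the optimal report. Yet the choice of loss matters precisely when the model is restricted or the data are limited.

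A separate literature studies this restricted setting under the name of *omniprediction* (Gopalan et al., 2022, 2023). It asks for one estimator whose post-processing competes with the best member of a model under each loss in a family. For two classes, accuracy $\epsilon$ costs about $\epsilon^{-2}$ examples, as it does for a single loss (Okoroafor et al., 2025). With $d\ge3$ classes, results are available for finite loss families (Farina and Perdomo, 2026), finite action sets (Lu et al., 2025), losses that split into independent coordinates (Noarov et al., 2025), and linear models (Bateni et al., 2026). Rich families are much harder. Improving on Hu et al. (2026), Rivkin et al. (2026) proved that Lipschitz losses require $\widetilde\Theta(\epsilon^{-\max\{d-1,(d+2)/2\}})$ examples, and that no finite sample suffices for all bounded proper losses. Liu et al. (2026) note that the binary techniques for infinite families have no evident multi-class counterpart. Separable losses do not split into independent coordinates either, because a report must sum to one. Can one estimator still serve all of them, even when $d$ is as large as the number of possible sentences?

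In this article, we answer affirmatively for a nonparametric family that contains, after scaling, every bounded convex separable loss and every convex loss listed above. After the background in Section 2, we state our main result (Theorem 4) in Section 3: *this family can be learned simultaneously at essentially the single-loss rate, whatever the number of classes.* To our knowledge, the best previous bounds covered only its Lipschitz members and had the exponents above. Theorem 5 is the online counterpart, and Theorem 6 gives lower bounds. Section 4 treats examples. Section 5 views the link function as a budget allocation, which yields the stability lemma behind the proof. The results are statistical: the estimator is randomized, and we do not claim computational efficiency.

## 2 BACKGROUND

Vectors are written in bold face. Let $\mathcal X$ be an input space, $\mathcal Y=[d]$ with $d\ge2$, and $\triangle^d$ the probability simplex. We write $\mathrm{TV}(f;I)$ for the total variation of $f$ on $I$, omitting $I$ when it is the whole domain. The notation $\lesssim$ hides universal constants only.

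**Separable loss.** A separable loss $\boldsymbol\lambda$ charges $\lambda_y(r_y)$ for a report $\mathbf r\in\triangle^d$ and a label $y$. Each partial loss $\lambda_y:[0,1]\to(-\infty,\infty]$ is nonincreasing, lower semicontinuous, and finite on $(0,1]$. We call $\boldsymbol\lambda$ (strictly) convex if every $\lambda_y$ is. The *best response* to $\mathbf p\in\triangle^d$ is

$$\boldsymbol\Gamma^{\boldsymbol\lambda}(\mathbf p)\in\operatorname*{arg\,min}_{\mathbf r\in\triangle^d}\sum_yp_y\lambda_y(r_y).$$

Ties are broken by the smallest $\sum_yp_y(1-r_y)^2$, and then lexicographically. For a convex loss, the first rule already leaves a single report.

**Proposition 1** (Bao and Charoenphakdee, 2025, Theorems 10 and 11). *Suppose $\boldsymbol\lambda$ is calm: each $\lambda_y$ is $C^2$ on $(0,1)$ with $\lambda_y'<0$, $\lambda_y''>0$, and $\lambda_y'(0+)=-\infty$. Then $\boldsymbol\lambda=\boldsymbol\ell\circ\boldsymbol\Psi$ for a strictly proper loss $\boldsymbol\ell$ and the bijection $\Psi_y(\mathbf r)\propto1/\lambda_y'(r_y)$.*

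For a calm loss, $\boldsymbol\Gamma^{\boldsymbol\lambda}$ is thus the link $\boldsymbol\Psi^{-1}$. We use Proposition 1 only to interpret our results.

**Omniprediction.** A *model* $\mathcal H$ is a set of $N$ measurable predictors $\mathbf h:\mathcal X\to\triangle^d$. We assume nothing about the distribution of $(X,Y)$. The pointwise regret of an estimate $\widehat{\mathbf p}$ is

$$\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}(x,\widehat{\mathbf p},y):=\lambda_y\big(\Gamma_y^{\boldsymbol\lambda}(\widehat{\mathbf p})\big)-\lambda_y\big(h_y(x)\big).$$

**Definition 2.** *The* excess risk *of a possibly randomized estimator $\widehat{\mathbf p}:\mathcal X\to\triangle^d$ is*

$$\mathcal E^{\boldsymbol\lambda}(\widehat{\mathbf p}):=\max_{\mathbf h\in\mathcal H}\mathbb E\big[\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}(X,\widehat{\mathbf p}(X),Y)\big].$$

For a calm loss, this is the $\boldsymbol\ell$-risk of $\widehat{\mathbf p}$ minus the least $\boldsymbol\ell$-risk of $\boldsymbol\Psi\circ\mathbf h$. The benchmark is therefore what one would obtain by training with $\boldsymbol\lambda$ on infinite data and applying its $\boldsymbol\Psi$-transform. Selecting one predictor cannot meet all benchmarks at once.

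**Example 1.** Let $Y$ be a fair binary label. Let $\mathbf h^1$ reveal $Y$ half of the time and be uniform otherwise. Let $\mathbf h^2$ put all its mass on a copy of $Y$ flipped with probability $0.2$. The log risk of $\mathbf h^1$ is below $0.35$, while every function of $\mathbf h^2$ has log risk above $0.5$. The MAE risk of $\mathbf h^2$ is $0.2$, while every function of $\mathbf h^1$ has MAE risk at least $0.25$. No link function repairs either predictor.

## 3 DIMENSION-FREE OMNIPREDICTION

### 3.1 Weight of a Loss

The *weight* of a convex partial loss is $w_y(r):=-r\lambda_y'(r-)$ for $0<r\le1$, and $w_y(r):=0$ for $r>1$. It is the factor by which the loss multiplies the cross-entropy gradient of an example. To allow class-dependent losses, fix a partition of $\mathcal Y$ into $k$ groups. The usual case is $k=1$.

**Definition 3.** *For $V\ge k$, let $\mathcal L_V$ be the set of convex separable losses such that $\lambda_y$ depends on $y$ only through its group, $w_y\le1$, and the total variations of the $k$ weights on $(0,\infty)$ sum to at most $V$.*

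The set $\mathcal L_V$ is convex. Its members need not be bounded, Lipschitz, smooth, or calm. All losses in Table 1 belong to $\mathcal L_2$ after scaling.

### 3.2 One Estimator for All Losses

Throughout, let $n\ge8$, $\delta\in(0,1)$, and

$$\rho_{\boldsymbol\lambda}:=\min\Big\{\log N,\ \log d,\ \max_y\big(\lambda_y(0)-\lambda_y(1)\big)\Big\}.$$

**Theorem 4.** *Suppose that*

$$\varepsilon:=\sqrt{\frac{V\log(n/\delta)+\log N}{n}}\le1.$$

*There is a learning rule that maps $2n$ i.i.d. examples to a randomized estimator $\widehat{\mathbf p}$ such that, with probability at least $1-\delta$,*

$$\mathcal E^{\boldsymbol\lambda}(\widehat{\mathbf p})\lesssim\varepsilon\log^2n+\rho_{\boldsymbol\lambda}\varepsilon^2\qquad\text{for all }\boldsymbol\lambda\in\mathcal L_V.\tag{1}$$

*Moreover, its expected excess risk under the log loss is at most $(\log N+6)/n$.*

Since $\rho_{\boldsymbol\lambda}\le\log N$, the bound is uniform in $d$. The second term is dominated by the first for losses of range at most one, and for all losses once $\varepsilon\log N\le1$. The last assertion shows that $\widehat{\mathbf p}$ still estimates class probabilities. If the true conditional probability lies in $\mathcal H$, its expected Kullback–Leibler divergence to $\widehat{\mathbf p}$ is at most $(\log N+6)/n$.

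In the online setting, nature chooses $(x_t,y_t)$ knowing the past and reveals $x_t$. The forecaster draws $\widehat{\mathbf p}_t$ and then observes $y_t$.

**Theorem 5.** *Suppose that*

$$\varepsilon:=\sqrt{\frac{V\log(n/\delta)+V\log\log(2d)+\log N}{n}}\le1.$$

*There is a randomized forecaster such that, against any strategy of nature, with probability at least $1-\delta$,*

$$\frac1n\sum_{t=1}^n\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}(x_t,\widehat{\mathbf p}_t,y_t)\lesssim\varepsilon\log^2n+\rho_{\boldsymbol\lambda}\varepsilon^2\qquad\text{for all }\boldsymbol\lambda\in\mathcal L_V,\ \mathbf h\in\mathcal H.$$

Both theorems are proved in Appendix A, using the construction in Section 5.

**Remark 1** (Infinite models). Because $w_y\le1$, the inequality $h_y\le e^{\gamma}\bar h_y$ with $\gamma\ge0$ implies $\lambda_y(\bar h_y)\le\lambda_y(h_y)+\gamma$. An infinite model can thus be replaced by a finite multiplicative cover at an additive cost $\gamma$. For softmax models whose logits are uniformly Lipschitz in $W$ bounded parameters, $\gamma=1/n$ gives $\log N=O(W\log n)$.

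### 3.3 What Cannot Be Improved

**Theorem 6.** *Let $k=1$. The following hold for a universal $c>0$.*

*(a) Let $V,N\ge2$ and $V+\log N\le n$. There are $d$ and a model of size at most $N$ with the following property. For every learning rule using $n$ examples, there is a distribution under which, with probability at least $1/7$, some $\boldsymbol\lambda\in\mathcal L_V$ has*

$$\mathcal E^{\boldsymbol\lambda}(\widehat{\mathbf p})\ge c\sqrt{(V+\log N)/n}.$$

*(b) Let $\boldsymbol\lambda$ instead range over separable losses with a common partial loss of range at most one, not necessarily convex. Then the same conclusion holds with the lower bound $cn^{-2/5}$, already for $d=3$ and $N=2$.*

*(c) If $\log\log d\ge n+3$, there are a model of size two and a random sequence on which every online forecaster satisfies*

$$\mathbb E\sup_{\boldsymbol\lambda\in\mathcal L_2}\max_{\mathbf h\in\mathcal H}\frac1n\sum_{t=1}^n\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}(x_t,\widehat{\mathbf p}_t,y_t)\ge0.08.$$

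The proof is in Appendix B. Part (a) matches the leading term of Eq. (1) up to logarithmic factors. Convex losses of range at most one lie in $\mathcal L_2$, so part (b) shows that convexity cannot be dropped. Part (c) shows that the term $\log\log d$ is needed online, although Theorem 4 removes it for i.i.d. data.

## 4 EXAMPLES

**Table 1:** Losses covered by Theorem 4. Each belongs to $\mathcal L_2$ after division by its scale.

| Loss | Parameter | $\lambda(r)$ | $w(r)$ on $(0,1)$ | Scale |
|---|---|---|---|---|
| Log | none | $-\log r$ | $1$ | $1$ |
| GCE and MAE | $\gamma\in(0,1]$ | $(1-r^\gamma)/\gamma$ | $r^\gamma$ | $1$ |
| Taylor CE | $T\in\mathbb N$ | $\sum_{i=1}^T(1-r)^i/i$ | $1-(1-r)^T$ | $1$ |
| Power | $\gamma\ge1$ | $(1-r)^\gamma$ | $\gamma r(1-r)^{\gamma-1}$ | $1$ |
| Top-$T$ | $T\in\mathbb N$ | $\max\{0,1-Tr\}$ | $Tr\,\mathbb 1[r\le1/T]$ | $1$ |
| Focal | $\gamma>0$ | $-(1-r)^\gamma\log r$ | Section 4.2 | $1+\gamma$ |
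| Inverse focal | $\gamma\in[0,1]$ | $-(1+r)^\gamma\log r$ | Section 4.2 | $2$ |

The first three weights are monotone with values in $[0,1]$, so their variation on $(0,\infty)$ is at most two.

### 4.1 Bounded Convex Losses

Suppose $\lambda$ is convex and $\lambda(0)-\lambda(1)\le1$. Write $-\lambda'(r-)=\nu([r,1])$ for a measure $\nu$ on $(0,1]$. Then $\int t\,\mathrm d\nu(t)\le1$ and $w(r)=\int r\,\mathbb 1[r\le t]\,\mathrm d\nu(t)$. The integrand has maximum $t$ and variation $2t$, so the loss belongs to $\mathcal L_2$.

This covers the power and top-$T$ losses. For integer $\gamma$, the power loss is the probability that $\gamma$ independent draws from the report all miss the label. Hence, for tasks with one correct answer, a single estimator competes with the best predictor for pass@$\gamma$ at every $\gamma$, regardless of the number of possible answers.

### 4.2 Focal and Inverse Focal Losses

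Both losses are convex in the stated ranges (Bao and Charoenphakdee, 2025, Section 4). The focal weight is $(1-r)^\gamma(1+\gamma\chi(r))$, where $\chi(r)=r\log(1/r)/(1-r)$ increases from $0$ to $1$. It is at most $1+\gamma$ and has variation at most $1+2\gamma$.

The inverse focal weight is $(1+r)^\gamma-\gamma(1+r)^{\gamma-1}r\log(1/r)\le2$. Each term has variation at most one on $(0,1]$, and the drop at $r=1$ adds at most two.

### 4.3 Class-dependent Losses

With $k=d$ and $V=2d$, every class may use its own scaled loss from Table 1 and its own cost in $[0,1]$. The sample size in Theorem 4 is then nearly linear in $d$.

## 5 ANOTHER VIEW OF THE LINK FROM BUDGET ALLOCATION

Uniformly close losses can have very different best responses, so a uniform cover of the losses does not suffice. We instead regard a report as an allocation of a unit budget and describe a loss by its demand at each price.

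In this section, $V\le n$ and $\log N\le n$, as implied by $\varepsilon\le1$. Let $\mathcal L_V^\circ$ be the set of strictly convex members of $\mathcal L_V$. Proofs are deferred to Appendix A.

### 5.1 Profile of a Loss

For $\boldsymbol\lambda\in\mathcal L_V^\circ$ and $\theta\in\mathbb R$, let

$$J_y(\theta):=\max_{r\in[0,1]}\{-\lambda_y(r)-re^{-\theta}\},$$

and let $R_y(\theta)$ be the maximizer. Thus

$$-\lambda_y(r)\le J_y(\theta)+re^{-\theta},\quad\text{with equality at }r=R_y(\theta).\tag{2}$$

We call $\omega_y(\theta):=e^{-\theta}R_y(\theta)$ the *profile* of the loss.

**Lemma 7.** *The demand $R_y$ is continuous and nondecreasing, and $R_y(\theta)\to1$ as $\theta\to\infty$. Moreover, $J_y'=\omega_y$, $0\le\omega_y\le1$, and $\mathrm{TV}(\omega_y)\le\mathrm{TV}(w_y)$.*

### 5.2 A Bounded Surrogate for the Regret

Set

$$\eta:=n^{-2},\qquad\Lambda:=\lceil\log n\rceil,\qquad M:=\Lambda+1,\qquad D:=\log(2Nn)+\Lambda,$$

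so that $4\le M\le n/2$. Define the *anchor*

$$a_y(x):=\frac1{2d}+\frac1{2N}\sum_{\mathbf h\in\mathcal H}h_y(x).$$

We suppress $x$ when it is fixed. An internal forecast $\mathbf p\in\triangle^d$ is *admissible* at $x$ if $p_y\ge a_y/n$ for all $y$. Given such a forecast, let $\theta_y$ be the largest multiple of $\eta$ not exceeding $\log\min\{p_y,2Nna_y\}$. The published estimate is

$$\widehat{\mathbf p}:=\mathbf v/\|\mathbf v\|_1,\qquad v_y:=e^{\theta_y}.\tag{3}$$

Since $h_y\le2\min\{N,d\}a_y$ for every $\mathbf h\in\mathcal H$, we have

$$v_y\le p_y,\qquad h_y/v_y\le4n\min\{N,d\},\qquad[\theta_y,\theta_y+\Lambda]\subseteq[\log a_y-D,\log a_y+D],\tag{4}$$

and, for each $y$,

$$v_y\ge e^{-\eta}p_y\quad\text{or}\quad h_y/v_y\le e^\eta/n.\tag{5}$$

For $\boldsymbol\lambda\in\mathcal L_V^\circ$, the total demand at price $e^{-b}$ is

$$B(b):=\sum_yR_y(\theta_y+b)=e^b\sum_yv_y\omega_y(\theta_y+b).$$

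As $B(0)\le1$, we may define $b_*:=\max\{b\in[0,\Lambda]:B(b)\le1\}$. Put

$$\begin{aligned}I_y(b)&:=J_y(\theta_y+b)-J_y(\theta_y)=\int_0^b\omega_y(\theta_y+c)\,\mathrm dc,\\U_y(b)&:=I_y(b)+\omega_y(\theta_y+b)=-\lambda_y\big(R_y(\theta_y+b)\big)-J_y(\theta_y),\\A_y&:=\min_{b\in[0,\Lambda]}\{I_y(b)+z_ye^{-b}\},\qquad z_y:=\min\{h_y/v_y,n\}.\end{aligned}$$

Here $U_y(b_*)$ and $A_y$ represent the utilities of the estimator and of $\mathbf h$, measured from a common baseline. The function $U_y$ is continuous and nondecreasing, with values in $[0,M]$ on $[0,\Lambda]$. Also $0\le A_y\le\min\{M,z_y\}$. Define

$$F^{\boldsymbol\lambda,\mathbf h}(x,\mathbf p,y):=\frac{v_y}{p_y}\big(A_y-U_y(b_*)\big)\in[-M,M],\qquad g^{\mathbf h}(x,\mathbf p,y):=\mathbb 1[h_y>nv_y].$$

For a function $f$ of $(x,\mathbf p,y)$, write $\mathbb E_{\mathbf p}f:=\sum_yp_yf(x,\mathbf p,y)$.

**Lemma 8.** *For $\boldsymbol\lambda\in\mathcal L_V^\circ$, $\mathbf h\in\mathcal H$, and admissible $\mathbf p$, we have $\mathbb E_{\mathbf p}F^{\boldsymbol\lambda,\mathbf h}\le1/n$ and $\mathbb E_{\mathbf p}g^{\mathbf h}\le2/n$. For every label, the estimate (3) satisfies*

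$$\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}\le F^{\boldsymbol\lambda,\mathbf h}+2/n+(\rho_{\boldsymbol\lambda}+3M)g^{\mathbf h}.$$

### 5.3 Stability of the Link

A profile can rise arbitrarily fast, as happens for losses close to MAE. Because all $\theta_y$ lie on one grid, a periodic change of variable removes this steepness. For $c\in[0,\eta]$, let

$$S(c):=\frac c\eta+\sum_{\text{groups}}\ \sum_{i\in\mathbb Z}\mathrm{TV}(\omega;[i\eta,i\eta+c]),$$

where $\omega$ is the profile of the group. This function is continuous and strictly increasing, with $S(0)=0$ and $S(\eta)\le1+V$. Let $\varphi$ be the inverse of $c\mapsto\eta S(c)/S(\eta)$, extended to $\mathbb R$ by $\varphi(i\eta+c)=i\eta+\varphi(c)$.

The *warped profile* is $\widetilde\omega_y:=\omega_y\circ\varphi$. It has the same total variation as $\omega_y$. On an interval of length $l$, its variation is at most $(1+V)l/\eta\le2n^3l$. Moreover, $\varphi$ maps every grid cell onto itself, and

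$$\omega_y(\theta_y+\varphi(b))=\widetilde\omega_y(\theta_y+b).\tag{6}$$

A superscript $\boldsymbol\mu$ marks the objects associated with a second loss. For $\mathcal C\subseteq\mathcal L_V^\circ$, define the envelope $F^{\mathcal C,\mathbf h}:=\sup_{\boldsymbol\mu\in\mathcal C}F^{\boldsymbol\mu,\mathbf h}$. It is measurable, being lower semicontinuous in $(z_y,p_y)$ for each of the countably many values of $\mathbf v$.

**Lemma 9** (Stability). *Let $\boldsymbol\lambda\in\mathcal C\subseteq\mathcal L_V^\circ$, let $\mathbf p$ be admissible, and put*

$$\Delta_y:=\sup_{\boldsymbol\mu\in\mathcal C}\ \sup_{\theta\in[\theta_y,\theta_y+\Lambda]}|\widetilde\omega_y(\theta)-\widetilde\omega_y^{\boldsymbol\mu}(\theta)|.$$

*Then, for every $\mathbf h\in\mathcal H$,*

$$\mathbb E_{\mathbf p}\big[F^{\mathcal C,\mathbf h}-F^{\boldsymbol\lambda,\mathbf h}\big]\le2M\sum_yv_y\Delta_y+10/n.$$

This is where the dependence on $d$ disappears. Changing the profile by $\Delta$ changes the total demand at price $e^{-b}$ by at most $e^b\Delta$. By convexity, a further unit of budget is worth at most $e^{-b}$. The two factors cancel, even if the price itself moves a long way.

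It remains to cover one-dimensional functions of bounded variation. Let $\Theta\subset\mathbb R$ be a finite nonempty set of *landmarks*, and call the components of $\mathbb R\setminus\Theta$ *gaps*. For a gap $G$, let $g^G(x,\mathbf p,y)$ be the indicator that $[\log a_y-D,\log a_y+D]\subseteq G$.

**Lemma 10.** *There are successively finer partitions $\Pi_0=\{\mathcal L_V^\circ\},\Pi_1,\Pi_2,\dots$ with $\log|\Pi_j|\lesssim2^jV\log(n|\Theta|)$ such that, whenever $\boldsymbol\lambda\in\mathcal C\in\Pi_j$,*

$$\Delta_y\le2^{1-j}+2/n+\sum_GV_G\,g^G(x,\mathbf p,y).$$

*The numbers $V_G\ge0$ depend only on $\boldsymbol\lambda$ and $\Theta$, and their sum is at most $V$.*

### 5.4 Forecasts That Pass the Tests

Lemmas 8 and 9 control expectations under the forecast. As in outcome indistinguishability (Gopalan et al., 2023), we transfer these bounds to the actual labels by passing tests. A *test* is a measurable function $g(x,\mathbf p,y)$ with values in $[0,1]$. Given $n$ online rounds, write

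$$\widehat{\mathbb P}g:=\frac1n\sum_tg(x_t,\mathbf p_t,y_t),\qquad\mathbb Qg:=\frac1n\sum_t\sum_yp_{t,y}\,g(x_t,\mathbf p_t,y).$$

For i.i.d. examples, also write

$$\mathbb Pg:=\frac1n\sum_t\mathbb E\big[g(x_t,\mathbf p_t,y_t)\mid\text{rounds before }t\big].$$

**Lemma 11.** *Given at most $n$ finite families $\mathcal G_j$ of tests, put $\kappa_j:=\sqrt{\log(n|\mathcal G_j|/\delta)/n}$. There is a randomized online rule choosing admissible forecasts with the following properties.*

*(a) With probability at least $1-\delta/3$, we have $\big|\sqrt{\widehat{\mathbb P}g}-\sqrt{\mathbb Qg}\big|\lesssim\kappa_j$ for all $j$ and all $g\in\mathcal G_j$.*

*(b) For i.i.d. examples, the same holds with $\mathbb P$ in place of $\widehat{\mathbb P}$, with probability at least $1-2\delta/3$.*

*(c) For each $\mathbf h\in\mathcal H$, we have $\mathbb E\sum_t\log\big(h_{y_t}(x_t)/\widehat p_{t,y_t}\big)\le\log N+6$.*

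This lemma is an instance of defensive forecasting (Vovk and Shafer, 2005; Chernov and Vovk, 2009). Its inner step solves an expected variational inequality, as in Farina and Perdomo (2026). We apply it to differences of successive envelopes, following the method of chaining with brackets (Ossiander, 1987). Rivkin et al. (2026) also chain tests for omniprediction, but use covers of multivariate concave functions. The new ingredients here are the surrogate and the stability bound, which allow one-dimensional covers.

## 6 CONCLUSION

Calm losses are interchangeable at the Bayes optimum. We showed that, for calm losses in $\mathcal L_V$ and indeed for all of $\mathcal L_V$, this interchangeability survives misspecification and finite samples if predictors are aggregated instead of selected. The statistical cost does not grow with the number of classes. Our construction uses exponentially many tests, and whether a polynomial-time rule attains the same guarantee remains open. So do the exact logarithmic factors and the second term of Eq. (1).

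## A PROOFS

*Proof of Lemma 7.* We drop the index $y$. The maximizer is unique by strict convexity, and hence continuous in $\theta$ by compactness. Comparing Eq. (2) at two prices shows that it is nondecreasing. It tends to $1$ because $\lambda$ is strictly decreasing. The envelope theorem gives $J'=\omega$.

If $r=R(\theta)>0$, the first-order condition multiplied by $r$ reads

$$w(r+)\le\omega(\theta)\le w(r).$$

If $R(\theta)=0$, then $\lambda'(0+)$ is finite and $\omega(\theta)=0=w(0+)$. Wherever $R$ is constant, $\omega$ is nonincreasing. Thus, as $\theta$ increases, $(R,\omega)$ moves in order along the graph of $w$ with its downward jumps filled in. This gives $\omega\le1$ and $\mathrm{TV}(\omega)\le\mathrm{TV}(w)$. □

*Proof of Lemma 8.* We first bound the **means**. Take $b=b_*$ in the definition of $A_y$ and use $\sum_yv_yz_y\le1$ to get

$$\mathbb E_{\mathbf p}F^{\boldsymbol\lambda,\mathbf h}\le e^{-b_*}\big(1-B(b_*)\big).$$

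This is zero if $b_*<\Lambda$, and at most $1/n$ otherwise. If $g^{\mathbf h}=1$, then Eq. (5) gives $p_y\le e^\eta v_y\le2h_y/n$. Hence $\mathbb E_{\mathbf p}g^{\mathbf h}\le2/n$.

Next we prove the **pointwise bound**. Since $B(b)\to d\ge2$, some $\bar b\ge b_*$ satisfies $B(\bar b)=1$. The report $(R_y(\theta_y+\bar b))_y$ lies in $\triangle^d$ and minimizes $\sum_yv_y\lambda_y(r_y)+e^{-\bar b}\sum_yr_y$. It is therefore $\boldsymbol\Gamma^{\boldsymbol\lambda}(\widehat{\mathbf p})$. By Eq. (2) and the monotonicity of $U_y$,

$$\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}\le I_y(b)+(h_y/v_y)e^{-b}-U_y(b_*)\qquad\text{for all }b\ge0.\tag{7}$$

If $g^{\mathbf h}=0$, this gives

$$\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}\le A_y-U_y(b_*)\le F^{\boldsymbol\lambda,\mathbf h}+(1-v_y/p_y)A_y.$$

By Eq. (5), the last term is at most $\max\{\eta M,e^\eta/n\}\le2/n$.

If $g^{\mathbf h}=1$, take $b=\log(h_y/v_y)$ in Eq. (7). By Eq. (4), the regret is at most $1+\log(4n\min\{N,d\})$. It is also at most $\lambda_y(0)-\lambda_y(1)$. Hence it is at most $\rho_{\boldsymbol\lambda}+2M\le F^{\boldsymbol\lambda,\mathbf h}+\rho_{\boldsymbol\lambda}+3M$. □

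*Proof of Lemma 9.* We first compare two losses at **the same warped price**. For $b\in[0,\Lambda]$,

$$\Big|I_y(\varphi(b))-\int_0^b\widetilde\omega_y(\theta_y+c)\,\mathrm dc\Big|\le\eta(V+1)\le2/n.$$

Indeed, on a complete grid cell the two integrals differ by at most $\eta$ times the oscillation of $\omega_y$ there. On the last, incomplete cell both lie in $[0,\eta]$. The same bound holds for every $\boldsymbol\mu\in\mathcal C$. With Eq. (6), we obtain

$$\begin{aligned}|I_y(\varphi(b))-I_y^{\boldsymbol\mu}(\varphi^{\boldsymbol\mu}(b))|&\le\Lambda\Delta_y+4/n,\\|U_y(\varphi(b))-U_y^{\boldsymbol\mu}(\varphi^{\boldsymbol\mu}(b))|&\le M\Delta_y+4/n.\end{aligned}\tag{8}$$

Choose $b$ so that $\varphi(b)$ attains the minimum defining $A_y$. Then $z_ye^{-\varphi(b)}\le M$. Since $|\varphi(b)-\varphi^{\boldsymbol\mu}(b)|\le\eta$,

$$A_y^{\boldsymbol\mu}\le A_y+\Lambda\Delta_y+4/n+(e^\eta-1)M\le A_y+\Lambda\Delta_y+5/n.$$

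Put $\beta^{\boldsymbol\mu}:=(\varphi^{\boldsymbol\mu})^{-1}(b_*^{\boldsymbol\mu})$ and $\underline\beta:=\inf_{\boldsymbol\mu\in\mathcal C}\beta^{\boldsymbol\mu}$. By monotonicity and Eq. (8),

$$U_y^{\boldsymbol\mu}(b_*^{\boldsymbol\mu})\ge U_y^{\boldsymbol\mu}(\varphi^{\boldsymbol\mu}(\underline\beta))\ge U_y(\varphi(\underline\beta))-M\Delta_y-4/n.$$

The last two bounds are uniform in $\boldsymbol\mu$, so

$$\mathbb E_{\mathbf p}\big[F^{\mathcal C,\mathbf h}-F^{\boldsymbol\lambda,\mathbf h}\big]\le(2M-1)\sum_yv_y\Delta_y+\frac9n+\sum_yv_y\big[U_y(b_*)-U_y(\varphi(\underline\beta))\big].\tag{9}$$

It remains to bound **the cost of changing the price**, which is the last sum. It vanishes if $\underline\beta=\beta^{\boldsymbol\lambda}$. Otherwise, take $\boldsymbol\mu\in\mathcal C$ with $\beta^{\boldsymbol\mu}<\beta^{\boldsymbol\lambda}$. Then $b_*^{\boldsymbol\mu}<\Lambda$, so $B^{\boldsymbol\mu}(b_*^{\boldsymbol\mu})=1$. In other words,

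$$\sum_yv_y\widetilde\omega_y^{\boldsymbol\mu}(\theta_y+\beta^{\boldsymbol\mu})=e^{-b_*^{\boldsymbol\mu}}.$$

Let $b:=\varphi(\beta^{\boldsymbol\mu})$, which is within $\eta$ of $b_*^{\boldsymbol\mu}$. Apply Eq. (2) at $\theta=\theta_y+b$ and $r=R_y(\theta_y+b_*)$, and sum with weights $v_y$:

$$\begin{aligned}\sum_yv_y[U_y(b_*)-U_y(b)]&\le e^{-b}\big(B(b_*)-B(b)\big)\\&\le e^{-b}-\sum_yv_y\widetilde\omega_y(\theta_y+\beta^{\boldsymbol\mu})\\&\le e^{-b}-e^{-b_*^{\boldsymbol\mu}}+\sum_yv_y\Delta_y\ \le\ \eta+\sum_yv_y\Delta_y.\end{aligned}$$

Let $\beta^{\boldsymbol\mu}$ tend to $\underline\beta$, use the continuity of $U_y\circ\varphi$, and substitute into Eq. (9). □

*Proof of Lemma 10.* Let $\Xi$ consist of $\pm\infty$ and the multiples of $n^{-4}$ within distance $2D+1$ of $\Theta$. Since $\log N\le n$, we have $\log|\Xi|\lesssim\log(n|\Theta|)$.

Write $\widetilde\omega_y=\omega_y^+-\omega_y^-$, where $\omega_y^-(\theta)$ is the negative variation of $\widetilde\omega_y$ on $(-\infty,\theta]$. Both parts are nonnegative and nondecreasing. Their limits at $+\infty$, summed over the groups, total at most $k+V\le2V$.

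For $j\ge1$, put two losses in the same class of $\Pi_j$ if the integers $\lfloor2^j\omega_y^\pm(\xi)\rfloor$ agree for all groups, both signs, and all $\xi\in\Xi$. These partitions are nested. A class is determined by the initial values and successive increments of these integers. They form a nonnegative integer vector with $2k|\Xi|$ entries and sum at most $2^{j+1}V$. Hence

$$|\Pi_j|\le(2k|\Xi|+1)^{2^{j+1}V},$$

which proves the **cardinality bound** because $k\le n$.

The **bound on $\Delta_y$** is trivial for $j=0$, so let $j\ge1$. Let $V_G$ be the sum over the groups of $\mathrm{TV}(\widetilde\omega;G)$. Fix $\theta\in[\theta_y,\theta_y+\Lambda]$ and consecutive points $\xi\le\theta\le\xi'$ of $\Xi$. Monotonicity of the two parts gives, for all $\boldsymbol\mu\in\mathcal C$,

$$|\widetilde\omega_y(\theta)-\widetilde\omega_y^{\boldsymbol\mu}(\theta)|\le2^{1-j}+\mathrm{TV}(\widetilde\omega_y;(\xi,\xi')).$$

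If $\theta$ is within $2D$ of $\Theta$, then $\xi'-\xi=n^{-4}$ and the variation is at most $2/n$. Otherwise, Eq. (4) shows that $g^G=1$ for the gap $G$ containing $\theta$. Points of $\Xi$ lie between $\theta$ and each finite endpoint of $G$. Thus $(\xi,\xi')\subseteq G$, and the variation is at most $V_G$. □

*Proof of Lemma 11.* We first define the **forecasting rule**. Let $q\le n$ be the number of families, and let $\mathcal S:=\{\pm2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. For $g\in\mathcal G_j$, $s\in\mathcal S$, and $\mathbf h\in\mathcal H$, define

$$e_{g,s}:=\exp\big(sg-(e^s-1)\mathbb E_{\mathbf p}g\big),\qquad e_{\mathbf h}:=\frac{h_y/p_y+1/n}{1+1/n}.$$

Give them the weights $1/(2q|\mathcal S||\mathcal G_j|)$ and $1/(2N)$, respectively. List all these functions as $e_i$, with weights $\pi_i$ summing to one. Each is positive and bounded on admissible forecasts. Each satisfies $\mathbb E_{\mathbf p}e_i\le1$, where for $e_{g,s}$ we use $e^{sg}\le1+(e^s-1)g$. Put

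$$W_t:=\sum_i\pi_i\prod_{u\le t}e_i(x_u,\mathbf p_u,y_u).$$

Given the past and $x_t$, we have $W_t/W_{t-1}=E(\mathbf p_t,y_t)$, where $E$ is a known convex combination of the functions $e_i(x_t,\cdot,\cdot)$.

Within round $t$, run exponential weights over the $d$ labels for $T$ inner steps. At the iterate $\mathbf q^l$, form the admissible forecast $\mathbf p^l=(1-1/n)\mathbf q^l+\mathbf a/n$ and feed in the gain vector $E(\mathbf p^l,\cdot)$. For gains in $[0,K]$, the average regret of exponential weights is at most $K\sqrt{\log d/(2T)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For large enough $T$, therefore,

$$\max_y\frac1T\sum_lE(\mathbf p^l,y)\le\frac1T\sum_l\langle\mathbf q^l,E(\mathbf p^l,\cdot)\rangle+\frac1n\le\frac n{n-1}+\frac1n\le1+\frac3n.$$

Draw $\mathbf p_t$ uniformly from $\mathbf p^1,\dots,\mathbf p^T$. Since $y_t$ does not depend on this draw, $\mathbb EW_n\le e^3$.

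**(a)** By Markov's inequality, $W_n\le3e^3/\delta$ with probability at least $1-\delta/3$. On this event, bound each summand of $W_n$ by $W_n$, take logarithms, and use $e^s-1\le s+s^2$. For $\kappa=C\kappa_j$ with a universal $C\ge1$, this gives

$$s(\widehat{\mathbb P}g-\mathbb Qg)\le s^2\mathbb Qg+\kappa^2\qquad\text{for all }g\in\mathcal G_j,\ s\in\mathcal S.$$

If $\mathbb Qg\le\kappa^2$, take $|s|=1$. Otherwise, take $|s|$ between $\kappa/(2\sqrt{\mathbb Qg})$ and $\kappa/\sqrt{\mathbb Qg}$, which is possible because $\kappa\ge n^{-1/2}$. In both cases,

$$|\widehat{\mathbb P}g-\mathbb Qg|\le3\kappa\sqrt{\mathbb Qg}+2\kappa^2.$$

If $\sqrt{\widehat{\mathbb P}g}+\sqrt{\mathbb Qg}>\kappa$, dividing by this sum gives $\big|\sqrt{\widehat{\mathbb P}g}-\sqrt{\mathbb Qg}\big|\le5\kappa$. Otherwise that bound is immediate.

**(b)** In $e_{g,s}$, replace $\mathbb E_{\mathbf p}g$ by the conditional mean of $g(x_t,\mathbf p_t,y_t)$ given the earlier rounds. The resulting products are nonnegative supermartingales. The argument for (a) then compares $\widehat{\mathbb P}$ with $\mathbb P$, with probability at least $1-\delta/3$. The triangle inequality finishes the claim.

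**(c)** By $\widehat p_y\ge v_y$ and Eq. (5), we have $h_y/\widehat p_y\le e^\eta(1+1/n)e_{\mathbf h}$. The sum in (c) is thus at most $2+\log(2NW_n)$. By Jensen's inequality, its mean is at most $\log N+6$. □

*Proof of Theorems 4 and 5.* We first choose the **landmarks**. For Theorem 5, let $\Theta$ be the integers in $[-\log(2d)-1,0]$. Every $\log a_y$ is within distance one of $\Theta$, so all $g^G$ vanish.

For Theorem 4, let $\Theta$ consist of the values of $\log a_Y(X)$ on the first $n$ examples. By the quantile transform, the probability that a fresh value falls in a given gap is at most the largest spacing of $n$ uniform points in $[0,1]$. That spacing exceeds $u$ with probability at most $(n+1)(1-u)^n$. Hence, with probability at least $1-\delta/3$, every gap has probability $\lesssim\log(n/\delta)/n$. Fix such a first sample, and use the other $n$ examples as online rounds.

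In both settings, $V\log(n|\Theta|/\delta)+\log N\lesssim n\varepsilon^2$ and $\varepsilon^2\ge1/n$.

Next we choose the **tests**. Let $j_*:=\lceil\log_2(1/\varepsilon)\rceil$, and apply Lemma 11 to these families:

- $\mathcal G_{-1}$ consists of the gap indicators $g^G$.
- $\mathcal G_0$ consists of $g^{\mathbf h}$ and $(F^{\mathcal L_V^\circ,\mathbf h}+M)/(2M)$ for $\mathbf h\in\mathcal H$.
- For $1\le j\le j_*$, $\mathcal G_j$ consists of $(F^{\mathcal C',\mathbf h}-F^{\mathcal C,\mathbf h})/(2M)$, where $\mathbf h\in\mathcal H$, $\mathcal C\in\Pi_j$, and $\mathcal C\subseteq\mathcal C'\in\Pi_{j-1}$.

Lemma 10 gives $\kappa_j\lesssim2^{j/2}\varepsilon$ for $j\ge0$.

The online forecaster publishes the estimate (3). The estimator of Theorem 4 picks $t\in[n]$ uniformly, applies the stored rule of round $t$ to the query $x$, and publishes the estimate (3). Write $\mathbb M=\widehat{\mathbb P}$ in the first case and $\mathbb M=\mathbb P$ in the second. In both cases, we must bound $\mathbb M\,\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}$.

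We work on the event of Lemma 11, so the total failure probability is at most $\delta$. In the i.i.d. case, both $\mathbb Pg^G$ and $\kappa_{-1}^2$ are $\lesssim\log(n/\delta)/n$. Thus $\mathbb Qg^G\lesssim\varepsilon^2/V$ in either setting.

We now **chain the envelopes**. Fix $\mathbf h\in\mathcal H$ and $\boldsymbol\lambda\in\mathcal L_V^\circ$. Let $F_j$ be the envelope of the class of $\Pi_j$ containing $\boldsymbol\lambda$. By Lemmas 9 and 10, for $0\le j\le j_*$,

$$\mathbb Q(F_j-F^{\boldsymbol\lambda,\mathbf h})\lesssim M(2^{-j}+1/n+\varepsilon^2)\lesssim M2^{-j}.\tag{10}$$

The test $g_j:=(F_{j-1}-F_j)/(2M)$ therefore has $\mathbb Qg_j\lesssim2^{-j}$. Lemma 11 yields

$$\mathbb Qg_j-\mathbb Mg_j\lesssim\kappa_j\sqrt{\mathbb Qg_j}\lesssim\varepsilon,\qquad\mathbb MF_0-\mathbb QF_0\lesssim M\varepsilon.$$

Also $\mathbb QF_{j_*}\lesssim M\varepsilon$, by Eq. (10) and Lemma 8. Since $F_{j_*}=F_0-2M\sum_{j=1}^{j_*}g_j$, we conclude that

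$$\mathbb MF_{j_*}\lesssim M(j_*+1)\varepsilon\lesssim\varepsilon\log^2n.\tag{11}$$

Furthermore, $\mathbb Qg^{\mathbf h}\le2/n$ implies $\mathbb Mg^{\mathbf h}\lesssim\varepsilon^2$. Lemma 8 gives the pointwise inequality

$$\mathrm{reg}^{\boldsymbol\lambda,\mathbf h}\le F_{j_*}+2/n+(\rho_{\boldsymbol\lambda}+3M)g^{\mathbf h}.\tag{12}$$

Averaging it under $\mathbb M$ proves the claimed bound on $\mathcal L_V^\circ$.

Finally, we **remove strict convexity**. For $\boldsymbol\lambda\in\mathcal L_V$ and $\alpha\in(0,1)$, put

$$\lambda_y^\alpha(r):=(1-\alpha)\lambda_y(r)+\alpha(1-r)^2.$$

The weight $2r(1-r)$ has variation one and $k\le V$, so $\boldsymbol\lambda^\alpha\in\mathcal L_V^\circ$. Along some sequence $\alpha\downarrow0$, these losses lie in one class of the finite partition $\Pi_{j_*}$.

Every limit point of $\boldsymbol\Gamma^{\boldsymbol\lambda^\alpha}(\widehat{\mathbf p})$ minimizes the conditional $\boldsymbol\lambda$-risk. Comparing the two optimality inequalities shows that its tie-breaking value is at most that of $\boldsymbol\Gamma^{\boldsymbol\lambda}(\widehat{\mathbf p})$. It therefore equals $\boldsymbol\Gamma^{\boldsymbol\lambda}(\widehat{\mathbf p})$. Thus Eq. (12) passes to the limit pointwise with a fixed envelope, to which Eq. (11) applies.

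The log-loss assertion is Lemma 11(c), since the best response under the log loss is the identity. □

## B LOWER BOUNDS

Parts (a) and (b) use Assouad's method, with hidden signs as in Rivkin et al. (2026). Part (c) uses the classical binary search against thresholds. Liu et al. (2026) use that search in binary omniprediction, as well as the device of choosing one loss for each sign.

**Hidden signs.** Let $X$ be uniform on $[m]$ and $\boldsymbol\sigma$ uniform on $\{\pm1\}^m$. Given $X=j$, let $Y$ have law $P_j^{\sigma_j}$, where

$$\mathrm{KL}(P_j^+\|P_j^-)\le m/(2n).\tag{13}$$

By Pinsker's inequality, flipping one sign changes the law of $n$ examples by at most $1/2$ in total variation. Every guess of $\sigma_j$ therefore errs with probability at least $1/4$.

Suppose the guesses are computed from $\widehat{\mathbf p}(j)$. Let $\mathrm{err}\in[0,1]$ be their error probability averaged over $j$, given $\boldsymbol\sigma$ and the trained estimator. Its mean is at least $1/4$. Hence, for some $\boldsymbol\sigma$, we have $\mathrm{err}\ge1/8$ with probability at least $1/7$.

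*Proof of Theorem 6(a).* For $m\le2n$, put $\tau:=\sqrt{m/(8n)}\le1/2$. The Bernoulli laws with means $(1\pm\tau)/2$ have divergence at most $4\tau^2$, so they satisfy Eq. (13).

For the **dependence on $N$**, take $d=2$, $m=\lfloor\log_2N\rfloor$, these Bernoulli laws, and the model of all deterministic labelings of $[m]$. Guess the sign by sampling a label from the MAE best response. The MAE excess risk is then $\tau\cdot\mathrm{err}$.

For the **dependence on $V$**, take $m=\lfloor V\rfloor$, an integer $K\ge96/\tau$, and $d=2K^m$. For $S\subseteq[m]$, define

$$\lambda_S(r):=-\frac12\sum_{i\in S}\min\{1,K^ir\}.$$

Its weight is at most one and has variation at most $m$, so the loss lies in $\mathcal L_V$.

At input $j$, fix disjoint label sets $A_j^+$ and $A_j^-$ of size $K^j$. For $s=\pm1$, the label is uniform on $A_j^s$ with probability $(1+s\sigma_j\tau)/2$. The predictor $\mathbf h^s(j)$ spreads mass $1-1/K$ uniformly on $A_j^s$ and mass $1/K$ uniformly on $A_j^{-s}$.

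Given $\widehat{\mathbf p}=\widehat{\mathbf p}(j)$, let $\mathbf t\in[0,1]^d$ indicate its $K^j$ largest coordinates, sharing ties equally. If $j\in S$, the best response $\mathbf r$ under $\lambda_S$ satisfies

$$\min\{1,K^jr_y\}\le t_y+1/K.\tag{14}$$

This is clear if $r_y\le K^{-j-1}$, so suppose otherwise. The convex function $\lambda_S$ is linear with negative slope on $[K^{-j-1},K^{-j}]$. Every label with a larger estimate than $y$ thus receives at least $K^{-j}$, or moving mass to it from $y$ would lower the risk. Labels with equal estimates receive equal mass, by uniqueness and symmetry. If there are $n_>$ labels of the first kind and $n_=$ of the second, including $y$, the budget gives $K^jr_y\le(K^j-n_>)/n_=$. This proves Eq. (14).

Guess $\sigma_j=+1$ with probability $K^{-j}\sum_{y\in A_j^+}t_y$, and let $\mathrm{err}_j$ be the error probability. Since $\sum_yt_y=K^j$,

$$\mathbb E[t_Y\mid X=j]\le(1+\tau)/2-\tau\,\mathrm{err}_j.$$

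For each $s$, compare with $\mathbf h^s$ under $\lambda_S$, where $S=\{i:\sigma_i=s\}$. Twice the conditional regret at $j$ is

$$\sum_{i\in S}\mathbb E\big[\min\{1,K^ih^s_Y\}-\min\{1,K^ir_Y\}\mid X=j\big].$$

Terms with $i>j$ are nonnegative, because $h_Y^s\ge K^{-j-1}$. Terms with $i<j$ total at least $-2/K$, because $\mathbb E[r_Y\mid X=j]\le K^{-j}$. By Eq. (14), the term $i=j$, when present, is at least $\tau\,\mathrm{err}_j-2/K$.

Summing over $s$ and averaging over $j$, the larger of the two excess risks is at least $(\tau\cdot\mathrm{err}-6/K)/4$. This is at least $\tau/64$ when $\mathrm{err}\ge1/8$. The construction with the larger $m$ proves (a). □

*Proof of Theorem 6(b).* Put $m=\lceil n^{1/5}\rceil$, $\zeta=1/(60m)$, $\tau=\zeta^2/2$, and $t_j=1/2+j\zeta$ for $j\in[m]$. Write $\lfloor r\rfloor_\zeta$ for rounding down to a multiple of $\zeta$. For $\mathbf c\in\{-1,0,1\}^m$, define

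$$u_{\mathbf c}(r):=\begin{cases}0,&r<1/3,\\10+\log(3\lfloor r\rfloor_\zeta)+\tau\sum_jc_j\mathbb 1[t_j\le r<t_j+\zeta],&r\ge1/3.\end{cases}$$

Successive steps of $u_{\mathbf 0}$ differ by at least $\zeta\ge2\tau$. Hence $u_{\mathbf c}$ is nondecreasing and right-continuous, with values in $[0,12]$. We use the losses $-u_{\mathbf c}/12$.

Let $f_j:=t_j\log(3t_j)+(1-t_j)\log(3(1-t_j))\in[0.40,0.41]$. At input $j$, let the label law be proportional to

$$(t_j,\ 1-t_j,\ q_j),\qquad q_j:=(f_j-\sigma_j\tau/2)/10.$$

The two laws agree conditionally on $Y\ne3$. Their probabilities of label $3$ lie in $[0.03,0.05]$ and differ by at most $\tau/10$. The chi-squared bound gives divergence at most $\tau^2\le m/(2n)$, so Eq. (13) holds.

The model consists of $\mathbf h^+(j)=(t_j,1-t_j,0)$ and $\mathbf h^-(j)=(1/3,1/3,1/3)$. Under the unnormalized label weights, their utilities are

$$10+f_j+c_jt_j\tau\qquad\text{and}\qquad10+f_j-\sigma_j\tau/2.$$

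Every other report has utility at most $10+f_j-3\tau$. To see this, note that one of its coordinates is below $1/3$.

- If it is the first or second coordinate, the utility is at most $12(0.52+0.05)<10$.
- Otherwise, the rounded first two coordinates differ from $(t_j,1-t_j)$. If they sum to one, Pinsker's inequality gives a loss of at least $2\zeta^2=4\tau$ relative to $10+f_j$. If their sum is smaller, Jensen's inequality gives a loss of at least $\zeta\ge4\tau$. The perturbation restores at most $\tau$.

For $s=\pm1$, set $c_j=0$ when $\sigma_j=s$, and $c_j=s$ otherwise. Since $t_j>1/2$, the predictor $\mathbf h^s$ is optimal at every input. Where $\sigma_j=s$, every other report has conditional excess loss at least $\tau/26$ after normalization.

Guess $\sigma_j$ according to which of $\mathbf h^\pm(j)$ is preferred under $\widehat{\mathbf p}(j)$ and $u_{\mathbf 0}$, using the tie-breaking order of Section 2. When $c_j=0$, the functions $u_{\mathbf c}$ and $u_{\mathbf 0}$ agree on all coordinates of these two reports. A wrong guess thus means that the best response is not $\mathbf h^{\sigma_j}(j)$. The two excess risks therefore sum to at least $\tau\cdot\mathrm{err}/26$, and $\tau\gtrsim n^{-2/5}$. □

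*Proof of Theorem 6(c).* Let $b_1,\dots,b_n$ be independent fair bits, and put

$$x_t:=\sum_{i<t}b_i2^{n-i}+2^{n-t},\qquad x_*:=\sum_{i\le n}b_i2^{n-i}.$$

Then $x_*\ge x_t$ exactly when $b_t=1$. For each input $x<2^n$, fix disjoint label sets $A_x$ and $B_x$ of size $m_x=30^{2x}$, which the assumption on $d$ permits. Draw $y_t$ uniformly from $A_{x_t}$ if $b_t=1$, and from $B_{x_t}$ otherwise. Let $\mathbf h^0(x)$ be uniform on $A_x\cup B_x$, and $\mathbf h^1(x)$ uniform on $A_x$.

We compare with $\mathbf h^0$ under the log loss, and with $\mathbf h^1$ under $\lambda(r)=-\log(r+\xi)$, where $\xi=30^{-2x_*-1}$. Both losses lie in $\mathcal L_2$.

Fix a round and drop the subscripts. We have $m\xi\le1/30$ if $b=1$, and $m\xi\ge30$ if $b=0$. We may assume $\widehat{\mathbf p}(A\cup B)>0$, since otherwise the log-loss regret is infinite. Put $\alpha:=\widehat{\mathbf p}(A)/\widehat{\mathbf p}(A\cup B)$, which is independent of $b$.

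The best response under the second loss satisfies $r_y+\xi=\max\{\xi,\nu\widehat p_y\}$ for some $\nu>0$. Hence $\nu\widehat{\mathbf p}(A\cup B)\le1+2m\xi$, and so $\mathbf r(A)\le\alpha(1+2m\xi)$.

Condition on all the bits and on $\widehat{\mathbf p}$, and apply Jensen's inequality to the uniform label.

- If $b=1$, the two expected regrets are at least $-\log(2\alpha)$ and $-\log(\alpha+1/10)$.
- If $b=0$, they are at least $-\log(2(1-\alpha))$ and $-1/30$.

Their expected sum in each round is therefore at least

$$-\frac12\log\big(4\alpha(1-\alpha)(\alpha+\tfrac1{10})\big)-\frac1{60}\ \ge\ -\frac12\log\Big(\frac{16}{27}+\frac1{10}\Big)-\frac1{60}\ >\ 0.16.$$

The larger of the two average regrets thus has expectation at least $0.08$. □
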